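# Eliminating Transversality from Infinite Linear Programs Can Require Unbounded State Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study infinite staircase linear programs whose first right hand side depends affinely on finitely many parameters, with strong duality holding throughout a bounded parameter set. Romeijn and Smith showed, under a regularity assumption, that optimality amounts to feasibility, complementary slackness and transversality. We ask whether transversality can be eliminated by passing to another program with the same optimal value function. For every finite convex function it can, provided the state dimension (the rank of the matrix linking consecutive periods) may tend to infinity, however slowly. Our main result is that this growth is unavoidable. If the value function is the largest eigenvalue of a symmetric $3\times3$ matrix with entries in $[-2,2]$, and complementary slackness characterizes optimality, then the state dimension tends to infinity. Block sizes and coefficients are unrestricted. Dimension six suffices for this function when transversality is retained. As an application, a model with this value function, nonnegative linking matrices and boundedly many inventory items must violate strong duality at some parameter value.

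## 1 Introduction

Let $\Theta\subseteq\mathbb R^n$ be bounded. For $\theta\in\Theta$ we study the program

$$\min\sum_{i=1}^\infty c_i'x_i \tag{$P_\theta$}$$

subject to

$$A_{i,i-1}x_{i-1}+A_{ii}x_i\ge b_i,\quad x_i\ge0\quad(i=1,2,\ldots),\qquad x\in\mathsf X,$$

together with

$$\max\sum_{i=1}^\infty b_i'y_i \tag{$D_\theta$}$$

subject to

$$A_{ii}'y_i+A_{i+1,i}'y_{i+1}\le c_i,\quad y_i\ge0\quad(i=1,2,\ldots),\qquad y\in\mathsf Y.$$

All blocks are finite and $x_0=0$. The vector $b_1$ is affine in $\theta$, and the other data are fixed. Unless stated otherwise, $\mathsf X$ and $\mathsf Y$ consist of all sequences for which the respective objective series converge.

Romeijn and Smith [8, theorem 3.7] prove, under a regularity assumption, that a feasible pair is optimal with equal values exactly when it satisfies complementary slackness and the transversality condition $\liminf_k y_{k+1}'A_{k+1,k}x_k=0$. Transversality is the one ingredient with no finite dimensional counterpart. They offer two ways to control this boundary term from the data: bounds on the solutions [8, corollary 3.9], and nonnegativity of the matrices $A_{k+1,k}$. They reach general row-finite systems by reformulating them as staircases [8, lemma A.1]. It is therefore natural to ask whether a better reformulation could dispense with transversality, or bring a problem within one of the two checkable cases.

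We allow any reformulation that preserves the optimal value as a function of $\theta$, and measure it by its *state dimensions* $w_k=\operatorname{rank}A_{k+1,k}$. For a finite convex value function, transversality can be eliminated with $w_k$ growing as slowly as we please (theorem 3.2). For the largest eigenvalue of a symmetric $3\times3$ matrix, it can be eliminated only if $w_k\to\infty$ (theorem 4.5). Yet this function has a formulation with $w_k=6$ to which the theorem of Romeijn and Smith applies. The two checkable cases have the same limitation, when the bounds are common to all $\theta$ (corollary 4.6) or the number of inventory items is bounded (theorem 5.1).

Earlier counterexamples, beginning with Grinold and Hopkins [6], concern one program at a time. The positive results of Romeijn, Smith, and Bean [9] and Ghate [4] restrict the data or the sequence spaces of a given program. We know of no earlier obstruction to duality that applies to all staircase programs with a given value function. The closest results concern conic lifts. Using the slack factorizations of Yannakakis [12] and Gouveia, Parrilo, and Thomas [5], Fawzi [3] proved that the $3\times3$ semidefinite cone has no second-order cone lift. Averkov [1] and Saunderson [10] extended his argument. We borrow slack factorizations, and bounds on chains of subspaces, from this work. Its obstruction, neighborliness, does not apply here, as theorem 3.3 shows. Neither does counting inequalities, since each period may contain arbitrarily many. We instead prove a measure-theoretic lemma about points and lines in the plane.

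## 2 Mathematical preliminaries

Sequence spaces carry the product topology. Our constructions use the full convergence sets $\mathsf X$ and $\mathsf Y$. In our lower bounds they may be replaced by *arbitrary Borel subsets* independent of $\theta$, such as their intersections with weighted $\ell^p$ spaces.

We use equations and free variables as abbreviations for pairs of inequalities and differences of nonnegative variables. Our notation is as follows:

$$\begin{aligned}
X(\theta),\ Y&=\text{feasible regions of }(P_\theta)\text{ and }(D_\theta)\\
C(x),\ B_\theta(y)&=\text{primal and dual objective values}\\
T_k&=y_{k+1}'A_{k+1,k}x_k\\
S_k&=\sum_{i=1}^k\Big[y_i'(A_{i,i-1}x_{i-1}+A_{ii}x_i-b_i)+x_i'(c_i-A_{ii}'y_i-A_{i+1,i}'y_{i+1})\Big].
\end{aligned}$$

The set $Y$ does not depend on $\theta$. For a feasible pair, $S_k$ is nonnegative and nondecreasing, with limit $S_\infty\le\infty$. The pair is *complementary* if $S_\infty=0$. As in [8, lemma 3.2], cancellation gives

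$$S_k=\sum_{i=1}^kc_i'x_i-\sum_{i=1}^kb_i'y_i-T_k. \tag{1}$$

Hence $T=\lim_kT_k$ exists in $[-\infty,\infty)$, and

$$T=C(x)-B_\theta(y)-S_\infty. \tag{2}$$

The regularity assumption of [8], imposed for every parameter value, now reads as follows.

**Assumption 2.1** *For all $\theta\in\Theta$, $x\in X(\theta)$ and $y\in Y$, we have $T\ge0$.*

**Definition 2.2** *The programs are a* formulation *of $f:\Theta\to\mathbb R$ if, for every $\theta\in\Theta$, both have optimal solutions of value $f(\theta)$. In a formulation, transversality is*

*(i)* redundant *if, for every $\theta$, a feasible pair is optimal exactly when it is complementary;*

*(ii)* automatic *if $T=0$ for every $\theta$ and every feasible pair.*

By (2), automatic transversality is redundant. Also by (2), in a formulation satisfying assumption 2.1 every optimal pair is complementary.

We say that period $k$ *carries at most $m$ inventory items* if $A_{k+1,k}$ is nonnegative and has at most $m$ nonzero columns. In that case $w_k\le m$.

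## 3 Eliminating transversality

Suppose that $f(\theta)=\max_{p\in K}g_\theta(p)$, where $g_\theta$ is a bounded function on a set $K$, affine in $\theta$, and the maximum is attained. Put $R_0^\theta=f(\theta)-g_\theta$. Functions on $K$ carry the supremum norm. The following lemma turns a decomposition of $R_0^\theta$ into a program.

**Lemma 3.1** *For $k\ge1$, let $H_k$ be a finite dimensional space of bounded functions on $K$, let $\Psi_k$ be a finite row vector of nonnegative functions on $K$, and let $\epsilon_k>0$ tend to zero. Suppose that for every $\theta\in\Theta$ there are $R_k^\theta\in H_k$ and vectors $\sigma_k^\theta\ge0$ with*

$$\|R_k^\theta\|\le\epsilon_k,\qquad R_{k-1}^\theta-R_k^\theta=\Psi_k\sigma_k^\theta\qquad(k\ge1).$$

*Then $f$ has a formulation with automatic transversality in which period $k$ carries at most $5^{\dim H_k}$ inventory items.*

**Proof:** By a volume comparison, the unit ball of $H_k$ contains a $\frac12$-net with at most $5^{\dim H_k}$ points. Every functional of norm one is at least $\frac12$ somewhere on the net, so the convex hull of the net contains the ball of radius $\frac12$. Let $\Phi_k$ be the row vector of the functions $(1+h)/2$, for $h$ in the net. These take values in $[0,1]$, and

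$$R_k^\theta+2\epsilon_k=\Phi_kI_k^\theta\quad\text{for some }I_k^\theta\ge0\text{ with }\mathbf 1'I_k^\theta=4\epsilon_k.$$

Minimize $t+\sum_{k\ge2}\mathbf 1'e_k$, with $t$ free and all other variables nonnegative, subject to

$$\begin{aligned}
t-\Psi_1\sigma_1-\Phi_1I_1&=g_\theta-2\epsilon_1\\
\Phi_{k-1}z_k-\Psi_k\sigma_k-\Phi_kI_k&=2\epsilon_{k-1}-2\epsilon_k&&(k\ge2)\\
I_{k-1}+e_k-z_k&\ge0&&(k\ge2)\\
-\mathbf 1'I_k&\ge-4\epsilon_k&&(k\ge1).
\end{aligned}$$

Each equation is an identity in a finite dimensional space of functions on $K$. It is therefore a finite system of scalar equations, and its multiplier is a linear functional on that space.

Only the third line links periods, which gives the bound on inventory items. The dual constraint of $e_k$ confines the multipliers of this line to $[0,1]$. Thus $0\le T_k\le4\epsilon_k$ for every feasible pair. So $T=0$, and weak duality follows from (2).

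The choice $t=f(\theta)$, $\sigma_k=\sigma_k^\theta$, $I_k=z_{k+1}=I_k^\theta$, $e_k=0$ is feasible and has value $f(\theta)$. Given $p\in K$, assign evaluation at $p$ to each equation, the multipliers $\Phi_{k-1}(p)$ to the third line, and zero to the fourth. The dual constraints of $t$, $I_k$ and $z_k$ hold with equality. Those of $\sigma_k$ and $e_k$ hold because $\Psi_k\ge0$ and $\Phi_{k-1}\le1$. The dual objective telescopes to $g_\theta(p)$, which equals $f(\theta)$ for a maximizing $p$. □

**Theorem 3.2 (Slow growth suffices)** *Let $f:\mathbb R^n\to\mathbb R$ be convex and let $m_k\to\infty$. On every bounded $\Theta$, $f$ has a formulation with automatic transversality in which period $k$ carries at most $m_k$ inventory items for all large $k$.*

**Proof:** Let $K$ be the closure of the set of affine functions supporting $f$ at points of $\Theta$, and put $g_\theta(p)=p(\theta)$. Since $K$ is compact, it has nested finite partitions, the $k$th having cells of diameter at most $2^{-k}$. Let $K_k(p)$ be the cell containing $p$, and set

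$$R_k^\theta(p)=\sup_{q\in K_k(p)}q(\theta)-p(\theta).$$

These functions tend to zero uniformly in $p$ and $\theta$. They lie in the span of the cell indicators and the $n+1$ coordinates of $p$. Moreover, $R_{k-1}^\theta-R_k^\theta$ is a nonnegative combination of cell indicators, so lemma 3.1 applies.

Its hypotheses persist if each term of the sequence is repeated finitely many times. Sufficiently many repetitions give $5^{\dim H_k}\le m_k$ for all large $k$. □

Some nonpolyhedral functions need no growth at all. The next proof uses the folding idea of Ben-Tal and Nemirovski [2].

**Theorem 3.3** *On every bounded $\Theta$, each of the following functions has a formulation with automatic transversality and a bounded number of inventory items:*

*(i) the largest eigenvalue of a symmetric $2\times2$ matrix $\theta$;*

*(ii) $\max_{0\le t\le1}\sum_{j=0}^d\theta_jt^j$, for any fixed $d$.*

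**Proof:** (i) Let $K$ be the unit circle, $q=((\theta_{11}-\theta_{22})/2,\theta_{12})'$, and $g_\theta(p)=\frac12\operatorname{tr}\theta+p'q$. Then $R_0^\theta(p)=|q|-p'q$. For a unit vector $\nu$, the fold $\rho(v)=v+2(\nu'v)^-\nu$ preserves lengths and satisfies

$$\rho(p)'\rho(q)-p'q=2(\nu'p)^+(\nu'q)^-+2(\nu'p)^-(\nu'q)^+.$$

Fold the plane onto a half-plane, and then repeatedly fold the remaining sector along its bisector. Let $p_k,q_k$ be the images of $p,q$ after $k$ folds. The functions $R_k^\theta(p)=|q|-p_k'q_k$ tend to zero uniformly and satisfy lemma 3.1 with $\dim H_k\le3$.

(ii) Let $K=[0,1]$ and $\tau(t)=|2t-1|$. Write $\tau^i$ for the $i$th iterate and $s_i=2\tau^i-1$. Telescoping the case $k=1$ gives

$$h_k(t,u):=(t-u)^2-4^{-k}\big(\tau^k(t)-\tau^k(u)\big)^2=\sum_{i<k}4^{-i}\big[s_i(t)^+s_i(u)^-+s_i(t)^-s_i(u)^+\big].$$

The polynomial $R_0^\theta$ is nonnegative on $[0,1]$. Its roots in $(0,1)$ have even multiplicity. Its other real linear factors are, up to sign, $t+c$ or $(1-t)+c$ with $c\ge0$, and its irreducible quadratic factors are $(t-u)^2+c$ with $c>0$. Multiplying out expresses $R_0^\theta$ as a nonnegative combination of polynomials

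$$t^i(1-t)^j\prod_{l=1}^m(t-u_l)^2,\qquad u_l\in[0,1],\quad i+j+2m\le d.$$

The integrals of these over $[0,1]$ are bounded away from zero. The coefficients therefore sum to at most a constant $\kappa$ independent of $\theta\in\Theta$.

For $k\ge1$, obtain $F_k^\theta$ by replacing each $(t-u_l)^2$ with $h_k(t,u_l)$. Put $F_0^\theta=0$ and $R_k^\theta=R_0^\theta-F_k^\theta$. Then $0\le R_k^\theta\le\kappa d\,4^{-k}$. The difference $F_k^\theta-F_{k-1}^\theta$ is a nonnegative combination of products of at most $d$ of the functions $t$, $1-t$ and $s_i(t)^\pm$ with $i<k$. Finally, $R_k^\theta$ is a polynomial of degree at most $d$ in $t$ and $\tau^k(t)$. Lemma 3.1 applies with $\dim H_k\le(d+1)(d+2)/2$. □

**Remark:** The moment cone associated with (ii) is $\lfloor d/2\rfloor$-neighborly. Thus the property behind the lower bounds of [1, 3, 10] does not force $w_k$ to grow.

## 4 A lower bound on the state dimension

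From now on $\Theta$ is the set of symmetric $3\times3$ matrices with entries in $[-2,2]$, and $\lambda(\theta)$ is the largest eigenvalue of $\theta$. We first show that $\lambda$ lies within the theory of [8].

**Proposition 4.1** *The function $\lambda$ has a formulation satisfying assumption 2.1 with $w_k=6$ for all $k$.*

**Proof:** Let $V_k=v_kv_k'$, where $(v_k)$ is dense in the unit sphere. Every tail of $(v_k)$ is then dense too. Minimize a free variable $t$, over symmetric matrices $U_k$ and scalars $\xi_k\ge0$, subject to

$$t\,\mathrm{Id}-U_1=\theta,\qquad U_{k-1}-U_k-\xi_kV_k=0,\qquad\langle V_k,U_k\rangle\ge0\qquad(k\ge2).$$

The dual maximizes $\langle\theta,W_1\rangle$, over symmetric $W_k$ and scalars $\nu_k\ge0$, subject to

$$\operatorname{tr}W_1=1,\quad W_2=W_1,\qquad W_{k+1}=W_k-\nu_kV_k,\quad\langle V_k,W_k\rangle\ge0\qquad(k\ge2).$$

For $j>k$, feasibility gives $\langle V_j,U_k\rangle\ge\langle V_j,U_j\rangle\ge0$. Hence $U_k$ is positive semidefinite, and so is $W_k$ by the same argument. Consequently $T_k=\langle W_{k+1},U_k\rangle\ge0$, which gives assumption 2.1 and weak duality.

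Both programs attain $\lambda(\theta)$. Take $\xi_k=\nu_k=0$, $U_k=\lambda(\theta)\mathrm{Id}-\theta$ and $W_k=aa'$, where $a$ is a unit eigenvector for $\lambda(\theta)$. □

We turn to the geometry behind the lower bound. Let $\Omega=[0,1]^2$. Identify the line $\ell(u)=\alpha+\beta u$ with $(\alpha,\beta)\in\mathbb R^2$, and write $|\cdot|$ for Lebesgue measure, on sets of lines as well as sets of points. For measurable $E\subseteq\Omega$, put

$$\mu(\ell,E)=|\{u\in[0,1]:(u,\ell(u))\in E\}|.$$

This is defined for almost every $\ell$. Call a sequence of finite families $\mathcal C_k$ of measurable subsets of $\Omega$ *negligible* if, for every $\gamma>0$,

$$|\{\ell:\mu(\ell,E)\ge\gamma\text{ for some }E\in\mathcal C_k\}|\to0.$$

**Lemma 4.2** *Let $\mathcal C_k$ be finite families of measurable subsets of $\Omega$, each closed under intersection, with $\max_{E\in\mathcal C_k}|E|\to0$. If the lengths of strictly increasing chains in $\mathcal C_k$ are bounded independently of $k$, then $(\mathcal C_k)$ is negligible.*

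The proof is in the appendix. The number of sets in $\mathcal C_k$ is unrestricted, which is why block sizes will play no role.

Fix a formulation of $\lambda$. For a point $\omega=(u,v)\in\Omega$ and a line $\ell=(\alpha,\beta)$, let $p_\omega$ and $a_\ell$ be the unit vectors in the directions $(1,u,v)'$ and $(\alpha,\beta,-1)'$. Then $\omega\in\ell$ exactly when $a_\ell'p_\omega=0$. Define

$$\begin{aligned}
\eta_\omega&=-p_\omega p_\omega',&\mathcal P&=\{(\omega,x):x\text{ is optimal for }(P_{\eta_\omega})\},\\
\theta_\ell&=a_\ell a_\ell',&\mathcal D&=\{(\ell,y):y\text{ is optimal for }(D_{\theta_\ell})\}.
\end{aligned}$$

Optimality here means feasibility together with $C(x)=0$, respectively $B_{\theta_\ell}(y)=1$. Thus $\mathcal P$ and $\mathcal D$ are Borel sets. Every point occurs in $\mathcal P$, and every line occurs in $\mathcal D$. We regard $S_k$ and $T$ as functions on $\mathcal P\times\mathcal D$ by evaluating them at the pair $(x,y)$ and the parameter $\eta_\omega$.

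**Lemma 4.3** *For $(\omega,x)\in\mathcal P$ and $(\ell,y)\in\mathcal D$,*

$$C(x)-B_{\eta_\omega}(y)=(a_\ell'p_\omega)^2.$$

**Proof:** Since $y$ is feasible for every parameter, the affine function $\theta\mapsto B_\theta(y)$ is at most $\lambda$ on $\Theta$. Equality holds at the interior point $\theta_\ell$. The largest eigenvalue of $\theta_\ell$ is simple, so $\lambda$ is differentiable there and has only one affine support. Therefore $B_\theta(y)=a_\ell'\theta a_\ell$. Substitute $\theta=\eta_\omega$ and use $C(x)=0$. □

The *rank* of a function on $\mathcal P\times\mathcal D$ is its rank as a matrix. A *rectangle* is the product of a subset of $\mathcal P$ and a subset of $\mathcal D$.

**Lemma 4.4** *Let $0\le G_1\le G_2\le\cdots$ be real Borel functions on $\mathcal P\times\mathcal D$ such that*

*(i) each set $\{G_k>0\}$ is a finite union of rectangles;*

*(ii) $\liminf_k\operatorname{rank}G_k<\infty$;*

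*(iii) $G_k=0$ whenever $\omega\in\ell$.*

*Then all the $G_k$ vanish at some element of $\mathcal P\times\mathcal D$ with $\omega\notin\ell$.*

**Proof:** By monotonicity we may pass to a subsequence and assume that all ranks are at most $r$. Define

$$Z_k(\ell)=\{\omega:G_k((\omega,x),(\ell,y))=0\text{ for all }x,y\text{ with }(\omega,x)\in\mathcal P,\ (\ell,y)\in\mathcal D\}.$$

The set $\{(\omega,\ell):\omega\notin Z_k(\ell)\}$ is a projection of a Borel set, and so is each of its sections. Such sets are analytic, hence Lebesgue measurable [7, theorem 21.10]. The set $Z_k(\ell)$ depends only on which of the rectangles in (i) have some $(\ell,y)$ in their second factor. For each $k$ there are therefore only finitely many sets $Z_k(\ell)$.

Suppose the conclusion fails. By (iii), $Z_k(\ell)$ then decreases to $\ell\cap\Omega$ for every $\ell$. Let $L_*$ be the set of lines with $\ell(0),\ell(1)\in[0,1]$, which has measure one. By dominated convergence,

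$$\delta_k:=2\int_{L_*}|Z_k(\ell)|\,d\ell\to0.$$

Let $\mathcal C_k$ consist of all intersections of one or more sets $Z_k(\ell)$ of measure at most $\delta_k$. By Markov's inequality, the lines $\ell\in L_*$ with $Z_k(\ell)\in\mathcal C_k$ have measure at least $\frac12$. Each has $\mu(\ell,Z_k(\ell))=1$. So $(\mathcal C_k)$ is not negligible.

On the other hand, write $G_k=\phi(\omega,x)'\psi(\ell,y)$ with $\phi,\psi$ taking values in $\mathbb R^r$. For $E\in\mathcal C_k$, let

$$W(E)=\operatorname{span}\{\phi(\omega,x):\omega\in E,\ (\omega,x)\in\mathcal P\}.$$

If $\omega\notin E$, some $Z_k(\ell)$ contains $E$ and omits $\omega$. Then some $\psi(\ell,y)$ annihilates $W(E)$ but not every $\phi(\omega,x)$. Hence $W$ increases strictly along strictly increasing chains in $\mathcal C_k$. These chains have at most $r+1$ members, contradicting lemma 4.2. □

**Theorem 4.5 (Lower bound)** *If transversality is redundant in a formulation of $\lambda$, then $w_k\to\infty$.*

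*More precisely, take a formulation with $\liminf_kw_k<\infty$ in which all optimal pairs are complementary, as is the case under assumption 2.1. Then for some $\theta\in\Theta$ there are an optimal $x$ and a feasible $y$ that are complementary and satisfy*

$$\lim_{k\to\infty}y_{k+1}'A_{k+1,k}x_k=C(x)-B_\theta(y)>0.$$

**Proof:** The second statement implies the first. We apply lemma 4.4 to $G_k=S_k$.

By definition, $S_k$ is a finite sum of products of a nonnegative function of $(\omega,x)$ and a nonnegative function of $y$. This gives (i).

The three terms on the right of (1) have ranks at most $1$, $7$ and $w_k$. For the middle term, note that it is affine in the six entries of $\eta_\omega$, with coefficients depending only on $y$. Thus $\operatorname{rank}S_k\le w_k+8$, which gives (ii).

If $\omega\in\ell$, lemma 4.3 shows that $(x,y)$ is an optimal pair for $\eta_\omega$. It is therefore complementary, which gives (iii).

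Lemma 4.4 now supplies a complementary pair with $\omega\notin\ell$. By (2) and lemma 4.3, it satisfies $T=C(x)-B_{\eta_\omega}(y)=(a_\ell'p_\omega)^2>0$. □

**Corollary 4.6** *In a formulation of $\lambda$, let $u_k,v_k\ge0$ be fixed vectors with $v_{k+1}'|A_{k+1,k}|u_k\to0$, where absolute values are taken entrywise. Suppose that for every $\theta$ there are a constant $\kappa(\theta)$ and optimal solutions with $x_k\le\kappa(\theta)u_k$ and $y_k\le\kappa(\theta)v_k$ for all $k$. Then $w_k\to\infty$.*

**Proof:** Restrict $\mathsf X$ and $\mathsf Y$ to the Borel sets of nonnegative sequences bounded by some multiple of $u$ and of $v$, respectively. The result is a formulation of $\lambda$ with automatic transversality, so theorem 4.5 applies. □

**Remarks:**

1. Corollary 4.6 covers the solutions produced by [8, corollary 3.9] when the same bounds serve all $\theta$.

2. By theorem 3.2, the conclusion $w_k\to\infty$ of theorem 4.5 cannot be strengthened to any rate of growth in $k$.

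3. The parameters may enter finitely many periods, since these can be merged into the first.

## 5 An application to inventory models

Nonnegative linking matrices guarantee assumption 2.1, and Romeijn and Smith [8, section 5] establish strong duality for a production model of this kind with one product. Theorem 3.3 supplies further inventory models with strong duality. We now show that the value function alone can rule it out.

**Theorem 5.1** *Suppose that, for some finite $m$, infinitely many periods carry at most $m$ inventory items. If $(P_\theta)$ has an optimal solution of value $\lambda(\theta)$ for every $\theta\in\Theta$, then for some $\theta\in\Theta$ no dual feasible solution has that value.*

**Proof:** Along the given periods $T_k\ge0$. Hence $T\ge0$, and weak duality holds by (2). If the conclusion fails, the programs are therefore a formulation of $\lambda$, and $T$ is a finite Borel function on $\mathcal P\times\mathcal D$.

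For each of the given periods, split $T_k$ according to the columns of $A_{k+1,k}$. This writes $T_k=\sum_{j=1}^mT_k^{(j)}$, with each term nonnegative and of rank at most one. At each element of $\mathcal P\times\mathcal D$ the terms are bounded in $k$. Let $T^{(j)}$ be their pointwise limits along a free ultrafilter on these periods.

Then $T=\sum_jT^{(j)}$. Each $T^{(j)}$ is nonnegative, and its $2\times2$ minors vanish. So it has rank at most one and is positive exactly on a rectangle.

Put $G_k=S_k+T$. These functions satisfy (i) of lemma 4.4, and their ranks are at most $2m+8$ along the given periods. By (2) and lemma 4.3, they increase to $(a_\ell'p_\omega)^2$. Thus they all vanish exactly when $\omega\in\ell$, contradicting lemma 4.4. □

The hypotheses can be met with twelve items. Identify symmetric matrices with their six upper triangular entries, and take $V_k$ as in proposition 4.1. Minimize $t$ over $I_k^+,I_k^-\in\mathbb R^6_+$ subject to $I_1^+-8\cdot\mathbf 1=t\,\mathrm{Id}-\theta$ and

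$$I_k^++I_k^-=16\cdot\mathbf 1,\qquad\langle V_k,I_k^+-8\cdot\mathbf 1\rangle\ge0,\qquad I_k^\pm-I_{k+1}^\pm\ge0\qquad(k\ge1).$$

The inventories must be constant. Feasibility therefore says that $t\,\mathrm{Id}-\theta$ is positive semidefinite with entries in $[-8,8]$, and the optimum is attained at $t=\lambda(\theta)$.

By theorem 5.1, this model lacks strong duality at some $\theta$, and no remodeling with the same value function and boundedly many inventory items can restore it. By theorem 3.2, any allowance of items tending to infinity is enough to do so.

## Appendix

Lemma 4.2 follows by induction from the next lemma. Its proof uses two standard devices: orthogonality of martingale increments, and the Calderón–Zygmund stopping argument (see Stein [11], chapter I).

**Lemma A.1** *Let $\mathcal C_k$ be finite families of measurable subsets of $\Omega$ with $\max_{E\in\mathcal C_k}|E|\to0$. If the sequence of families $\{E\cap E':E,E'\in\mathcal C_k,\ E\ne E'\}$ is negligible, then so is $(\mathcal C_k)$.*

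**Proof:** We discard the null set of lines on which some $\mu(\ell,E)$ is undefined. Fix $0<\gamma<1$ and let

$$\Gamma_k=\{\ell:\mu(\ell,E)\ge\gamma\text{ for some }E\in\mathcal C_k\}.$$

A line in $\Gamma_k$ meets $\Omega$ and has slope at most $1/\gamma$ in absolute value. Hence

$$\Gamma_k\subseteq L_0:=\{|\alpha|,|\beta|\le1+1/\gamma\}\subseteq L:=\{|\alpha|,|\beta|\le4+1/\gamma\}.$$

Fix integers $M\ge64/\gamma$ and $N\ge1$, and put $\delta=M^{-2N}$. Below, $o(1)$ refers to $k\to\infty$ with $\gamma,M,N$ fixed.

Starting from $[0,1]$, repeatedly divide each interval into $M$ equal children. Let $\mathcal I$ consist of the intervals of generations $0,\ldots,N-1$. Write $\operatorname{Avg}_I$ for the average over $\mathcal I$ with weights $|I|/N$, which sum to one. Put

$$\mu_I(\ell,E)=|\{u\in I:(u,\ell(u))\in E\}|\,/\,|I|.$$

**Step 1. Heavy sets are almost disjoint.** Call $\ell$ *good* if $\mu(\ell,E\cap E')<\delta^3/2$ for all distinct $E,E'\in\mathcal C_k$, and *bad* otherwise. By hypothesis, the bad lines have measure $o(1)$. Call $E$ *heavy* for $\ell$ if $\mu(\ell,E)\ge\delta$.

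Since $j\le1+\binom j2$ for every integer $j\ge0$, any subfamily of at most $2/\delta$ sets satisfies

$$\sum_E\mu_I(\ell,E)\le1+\delta/|I|$$

on a good line. Taking $I=[0,1]$ shows that fewer than $2/\delta$ sets are heavy. Consequently

$$\sum_{E\text{ heavy}}\mu_I(\ell,E)\le2\qquad(\ell\text{ good},\ I\in\mathcal I). \tag{3}$$

If $E$ is not heavy, then $\mu_J(\ell,E)\le M^{-N}$ for every interval $J$ of generation at most $N$.

**Step 2. On most intervals, densities change little under subdivision.** For good $\ell$, define

$$e_I(\ell)=\max_{E\in\mathcal C_k}\ \max_{J\text{ child of }I}|\mu_J(\ell,E)-\mu_I(\ell,E)|.$$

For bad $\ell$, put $e_I(\ell)=1$. Orthogonality of martingale increments gives, for each $E$,

$$\sum_{I\in\mathcal I}\ \sum_{J\text{ child of }I}|J|\,\big(\mu_J(\ell,E)-\mu_I(\ell,E)\big)^2\le\mu(\ell,E).$$

For good $\ell$, sum this over the heavy sets, using (3) and $|I|=M|J|$. The other sets contribute at most $M^{-2N}$ to $e_I(\ell)^2$. Thus

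$$\operatorname{Avg}_Ie_I(\ell)^2\le2M/N+M^{-2N}\le3M/N.$$

By the Cauchy–Schwarz inequality,

$$\operatorname{Avg}_I\int_Le_I\le|L|\sqrt{3M/N}+o(1). \tag{4}$$

**Step 3. The two ends of an interval are almost independent.** Fix $I=[s,s+h]\in\mathcal I$. Use the linear coordinates $(\ell(s),\ell(s+h))$ for lines, keeping the measure as before. The *top squares* are those squares of the grid of side $h$ in these coordinates that meet $L_0$. Two lines in one top square differ by at most $2$ in slope and $3$ in intercept, so the top squares lie in $L$. A *square* will mean a top square or one of its dyadic subsquares.

Let $\ell$ be uniformly distributed on a square $Q$. Let $J$ and $J'$ be the first and last children of $I$, and fix $u\in J$, $u'\in J'$. Then

$$\begin{pmatrix}\ell(u)\\\ell(u')\end{pmatrix}=\begin{pmatrix}1-\zeta&\zeta\\\zeta'&1-\zeta'\end{pmatrix}\begin{pmatrix}\ell(s)\\\ell(s+h)\end{pmatrix},\qquad0\le\zeta,\zeta'\le1/M.$$

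This matrix maps a square centered at the origin into itself and has determinant at least $1-2/M$. So $(\ell(u),\ell(u'))$ is uniform on a subset of a translate of $Q$, of relative area at least $1-2/M$. Its law is thus within $2/M$ of a product law in total variation.

It follows that an event determined by $\ell(u)$ and an event determined by $\ell(u')$ have covariance at most $6/M$. Averaging over $u$ and $u'$ gives, for every $E\in\mathcal C_k$,

$$\operatorname{Cov}_Q\big(\mu_J(\cdot,E),\mu_{J'}(\cdot,E)\big)\le6/M.$$

All densities lie in $[0,1]$. Replacing either argument by $\mu_I(\cdot,E)$ therefore changes the covariance by at most the mean of $e_I$ on $Q$. Call $Q$ *clean* if this mean is at most $1/M$. Then

$$\operatorname{Var}_Q\mu_I(\cdot,E)\le8/M\qquad(Q\text{ clean},\ E\in\mathcal C_k). \tag{5}$$

The maximal unclean squares are disjoint. Hence the union of all unclean squares has measure at most $M\int_Le_I$.

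**Step 4. Stopping.** Keep $I$ fixed. On a top square, $\ell(u)$ has probability density at most $2/h$ for each $u\in I$. The mean of $\mu_I(\cdot,E)$ there is consequently at most $2|E|/h^2$. Take $k$ so large that this is at most $\gamma/16$ for all $E\in\mathcal C_k$ and all $I\in\mathcal I$.

A *stopping square* for $E$ is a maximal square on which the mean of $\mu_I(\cdot,E)$ exceeds $\gamma/16$. It is not a top square, so comparison with its parent shows that this mean is at most $\gamma/4$. The stopping squares for $E$ are disjoint. By Lebesgue's differentiation theorem, they cover almost every line of $L_0$ with $\mu_I(\ell,E)\ge\gamma/2$.

Let $Q$ be a clean stopping square for $E$. Bad lines contribute at most $1/M$ to the mean of $\mu_I(\cdot,E)$ on $Q$. Lines for which $E$ is not heavy contribute at most $M^{-N}$. Since $2/M\le\gamma/32$,

$$\frac\gamma{32}|Q|\le\int_Q\mu_I(\ell,E)\,\mathbf 1\{\ell\text{ good},\ E\text{ heavy for }\ell\}\,d\ell.$$

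Summing over all such pairs $(E,Q)$ and using (3), we obtain

$$\sum_{(E,Q)}|Q|\le64|L|/\gamma.$$

By (5) and Chebyshev's inequality, the lines with $\mu_I(\ell,E)\ge\gamma/2$ occupy a fraction at most $128/(M\gamma^2)$ of each such $Q$. Adding the unclean squares yields

$$\Big|\Big\{\ell\in L_0:\max_{E\in\mathcal C_k}\mu_I(\ell,E)\ge\frac\gamma2\Big\}\Big|\le M\int_Le_I+\frac{2^{13}|L|}{M\gamma^3}. \tag{6}$$

**Step 5. Averaging.** If $\mu(\ell,E)\ge\gamma$, then in every generation the intervals with $\mu_I(\ell,E)\ge\gamma/2$ have total length at least $\gamma/2$. Averaging (6) over $I$ and applying (4) therefore gives

$$\frac\gamma2\limsup_{k\to\infty}|\Gamma_k|\le M|L|\sqrt{\frac{3M}N}+\frac{2^{13}|L|}{M\gamma^3}.$$

The set $L$ depends only on $\gamma$. Letting $N\to\infty$ and then $M\to\infty$ proves that $|\Gamma_k|\to0$. □

**Proof of lemma 4.2:** We use induction on a common bound $r$ for the number of members of a chain. For $r=0$ the families are empty.

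For $r\ge1$, let $\mathcal C_k'$ consist of the members of $\mathcal C_k$ that are not maximal under inclusion. It is closed under intersection, and its chains have at most $r-1$ members. By induction, $(\mathcal C_k')$ is negligible.

The intersection of two distinct members of $\mathcal C_k$ is a proper subset of at least one of them, so it belongs to $\mathcal C_k'$. Lemma A.1 now shows that $(\mathcal C_k)$ is negligible. □
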